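# Efficient root n bandwidth selection with a single nonnegative pilot

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Smoothed cross-validation with pilot bandwidth $g=Cn^ph^m$ is known to select a kernel density bandwidth at the relative rate $n^{-1/2}$, with nonnegative kernels, when $m=-2$, the density has six derivatives, and $C$ is tuned to that density. We show that $m=-2$ is the edge of a range of better exponents. For each $m<-2$ there is a heavy tailed probability pilot whose leading bias cancels to all orders. If diagonal terms are omitted and $-40/9<m<-2$, the selector attains the Fan–Marron variance bound with no constant estimated. This holds in mean square, uniformly over $L_2$ smoothness classes of any order $s>17/4$. No selector is uniformly efficient at $s=17/4$, and for known $9/4<s\le17/4$ ours has the minimax rate. For fixed, regular pilot kernels and pilot bandwidths that oversmooth, we also find, for every real $m$, the best rate available without tuning $C$. In that setting the rate $n^{-1/2}$ requires a pilot of infinite variance, and the range above is exactly the one in which efficiency is possible.

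AMS Subject Classification: 62G07, 62G20.

Key words: bandwidth factorization, density estimation, efficiency, heavy tailed kernels, rates of convergence, smoothed cross-validation.

## 1. Introduction

Data based choice of the bandwidth of a kernel density estimator is surveyed by Jones, Marron and Sheather (1996). This paper shows that one nonnegative pilot estimate is enough to make that choice efficiently, under the least smoothness that permits efficiency by any method.

For a sample $X_1,\dots,X_n$ from a density $f$ on the line, let
$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=K(x/h)/h .$$
The target $h_0$ is a minimizer of $\mathrm{MISE}(h)=E\int(\hat f_h-f)^2$, and a selector $\hat h$ is judged by $\hat h/h_0-1$. Write $R(\psi)=\int\psi^2$ and $m_j(K)=\int x^jK(x)\,dx$.

Least squares cross-validation has relative error of order $n^{-1/10}$ (Hall and Marron 1987), while the best possible order is $n^{-1/2}$ (Hall and Marron 1991). The latter was reached with higher order kernels by Hall, Sheather, Jones and Marron (1991), and by Fourier methods by Chiu (1991). Fan and Marron (1992) showed that the best possible asymptotic variance is
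$$V(f)=\frac4{25}\Big\{\int (f^{(4)})^2f\,\big/\,R(f'')^2-1\Big\}.$$
The underlying problem is estimation of $R(f'')$, for which root $n$ convergence needs $17/4$ derivatives (Bickel and Ritov 1988). For later developments see Chacón and Duong (2013) and Hjort (2026).

Smoothed cross-validation (Hall, Marron and Park 1992) minimizes
$$\mathrm{SCV}(h)=(nh)^{-1}R(K)+\hat B(h).$$
Here $\hat B(h)$ estimates the integrated squared bias $B(h)=R(K_h*f-f)$ by substituting for $f$ a pilot estimate with kernel $L$ and bandwidth $g$. Jones, Marron and Park (1991), henceforth JMP, took $g=Cn^ph^m$ with $L$ a probability density. Assuming six derivatives of $f$ and eight moments of $L$, they found a cancellation at $m=-2$. It gives the rate $n^{-8/17}$ when the diagonal terms of $\hat B$ are omitted. When they are kept it gives $n^{-1/2}$, but with variance above $V(f)$ and with a value of $C$ that depends on $f$.

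The closest later work is that of Kim, Park and Marron (1994). They attained $V(f)$ for smooth densities by procedures with several stages, each based on nonnegative kernels. Thus efficiency with nonnegative kernels is not in itself new. We know of no earlier result that reaches the threshold $17/4$ with such kernels, or that determines what the factorization can achieve.

Our starting point is that $\hat h$ depends on the derivative of $\hat B$. Let $\lambda$ be the characteristic function of $L*L$. To leading order, $\hat B(h)$ gives frequency $t$ a weight proportional to $h^4\lambda(gt)$. Since $g\propto h^m$, differentiation in $h$ replaces $\lambda$ by
$$\Psi(v)=\lambda(v)+\tfrac m4\,v\lambda'(v).\tag{1.1}$$
A term $|v|^\alpha$ in $\lambda$ is therefore multiplied by $1+m\alpha/4$. For a pilot with finite variance the first such term has $\alpha=2$, which explains the role of $m=-2$. The resulting $\Psi$ corresponds to a fourth order kernel familiar from generalized jackknifing (Jones and Foster 1993).

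Now suppose that $\lambda(v)=1-|v|^\alpha$ *exactly* near the origin, and take $m=-4/\alpha$. Then $\Psi=1$ near the origin, as for the infinite order kernels used by Politis (2003). No probability density has such a $\lambda$ with $\alpha=2$, but there is one for every $\alpha<2$. The pilot estimate is then a genuine density, with a large bias whose leading contribution to the criterion does not depend on $h$.

Section 2 extends the theorem of JMP to pilots without moments, applies it to the pilots just described, and classifies all exponents $m$. Section 3 gives an explicit selector. Proofs are in Section 4.

## 2. Asymptotic Theory

Let $\kappa$, $\ell$ and $\varphi$ be the characteristic functions of $K$, $L$ and $f$, so that $\lambda=\ell^2$. Let $\hat\varphi$ be the empirical characteristic function. As in JMP, $\Delta=1$ if the diagonal terms are kept and $\Delta=0$ if they are omitted. Their bias estimate can be written
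$$\hat B(h)=\frac1{2\pi}\int\{1-\kappa(ht)\}^2\lambda(gt)S(t)\,dt,\qquad S(t)=|\hat\varphi(t)|^2-\frac{1-\Delta}n .$$
We take $\hat h$ to be the smallest minimizer of SCV over $H_n=[n^{-1/5}/\log n,\ n^{-1/5}\log n]$. The assumptions are as follows.

**(A.1)** $K$ is a symmetric probability density with $R(K)<\infty$ and $m_4(K)<\infty$.

**(A.2)** $L$ is a symmetric probability density, and $\lambda'$ exists and is locally absolutely continuous on $(0,\infty)$. For $j=0,1,2$, the function $(1+v)^8v^j\lambda^{(j)}(v)$ is bounded there. For $j=1,2$, $v^j\lambda^{(j)}(v)\to0$ as $v\downarrow0$.

**(A.3)** For some $s>2$ and $M>0$, $f$ belongs to the class $\mathcal F(s,M)$ of densities with
$$R(f'')\ge1/M,\qquad \int_{|t|>T}|\varphi(t)|^2dt\le MT^{-2s}\quad(T\ge1).$$

**(A.4)** $g=\gamma_n(n^{1/5}h)^m$, where $m$ is real and $n^{-1/5+\epsilon}\le\gamma_n\le n^{-\epsilon}$ for some $\epsilon>0$ and all large $n$.

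Assumption (A.2) replaces the moment and derivative conditions of JMP, and covers the normal and all symmetric stable pilots. Assumption (A.3) says that $f$ has $s$ derivatives in an $L_2$ sense. Assumption (A.4) says that the pilot bandwidth tends to zero more slowly than $h_0$. The form $g=Cn^ph^m$ corresponds to $\gamma_n=Cn^{-q}$ with $q=m/5-p\in(0,1/5)$.

Put $\theta=R(f'')$, let $g_0$ be the value of $g$ at $h_0$, and set $\Psi(0)=1$. Define
$$A(u)=\Big[\frac{2\{1-\kappa(u)\}}{m_2(K)u^2}\Big]^2,\qquad w(u,v)=A(u)\Psi(v)+\tfrac14uA'(u)\lambda(v),$$
$$\beta(h,g)=\frac1{2\pi}\int t^4\{w(ht,0)-w(ht,gt)\}|\varphi(t)|^2dt,$$
$$W(x)=\frac1{2\pi}\int t^4w(h_0t,g_0t)\cos(tx)\,dt .$$

**Theorem 1.** *Under (A.1)–(A.4),*
$$\hat h/h_0-1=\mu_n+\sigma_nZ_n+\varepsilon_n,$$
*where*
$$\mu_n=\frac{\beta(h_0,g_0)-\Delta W(0)/n}{5\theta},$$
$$\sigma_n^2=\frac1{25\theta^2}\Big[\frac4n\operatorname{var}\{W*f(X_1)\}+\frac{R(f)}{\pi n^2g_0^9}\int v^8\Psi(v)^2dv\Big],$$
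*and $Z_n$ has mean 0 and variance 1. Uniformly over $\mathcal F(s,M)$, $Z_n$ is asymptotically $N(0,1)$ and $E\varepsilon_n^2=o(\mu_n^2+\sigma_n^2+n^{-1})$.*

If $m_4(L)<\infty$, then
$$1-\Psi(v)=(1+m/2)m_2(L)v^2-(1+m)\{m_4(L)+3m_2(L)^2\}v^4/12+o(v^4),$$
which exhibits the factors in the bias constants of JMP. Theorem 1 also allows rough densities and pilots without moments, and it describes the actual mean squared error.

For $m<-2$ write $\alpha=4/|m|\in(0,2)$. Say that $L$ is *matched* to $m$ if it satisfies (A.2) and, for some $v_0>0$,
$$\lambda(v)=1-|v|^\alpha\qquad(|v|\le v_0).\tag{2.1}$$

**Proposition 1.** *A matched pilot exists for every $m<-2$.*

Positive definite functions with a prescribed power cusp are also used to simulate fractional Brownian surfaces (Stein 2002). Here we need the square root to be positive definite too.

To treat both values of $\Delta$ together, put
$$\nu=5\ \text{ if }\Delta=1\text{ and }m\ne4/5,\qquad\nu=9/2\ \text{ otherwise.}$$
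For $s>4$ let
$$\Lambda_n(f)=-\frac2{5n}\sum_{i=1}^n\Big\{\frac{f^{(4)}(X_i)}{R(f'')}-1\Big\},$$
which has mean 0 and variance $V(f)/n$.

**Theorem 2.** *Assume (A.1), (A.3) and (A.4), with $m<-2$ and $L$ matched to $m$. Then*
$$\sup_{\mathcal F(s,M)}E(\hat h/h_0-1)^2=O\big(n^{-1}+n^{-2}\gamma_n^{-2\nu}+\gamma_n^{4s-8}+n^{-4/5}\gamma_n^{2\alpha}\big).\tag{2.2}$$

*(a) If $\Delta=0$, $-40/9\le m<-2$, $9/4<s\le17/4$ and $\gamma_n=Cn^{-2/(4s+1)}$, this bound is $O(n^{-8(s-2)/(4s+1)})$.*

*(b) If $n\gamma_n^{2\nu}\to\infty$, $n\gamma_n^{4s-8}\to0$ and $n\gamma_n^{10\alpha}\to0$, then*
$$\sup_{\mathcal F(s,M)}nE\{\hat h/h_0-1-\Lambda_n(f)\}^2\to0.\tag{2.3}$$
*In particular $n^{1/2}(\hat h/h_0-1)\to N(0,V(f))$ in distribution, and $nE(\hat h/h_0-1)^2\to V(f)$ uniformly.*

The conditions in (b) can be met whenever $-20/\nu<m<-2$ and $s>2+\nu/2$. For $\Delta=0$ this means $-40/9<m<-2$ and $s>17/4$. For $\Delta=1$ it means $-4<m<-2$ and $s>9/2$. One may take $\gamma_n=Cn^{-q}$ with $q$ slightly below $1/(2\nu)$. Alternatively, $\gamma_n=Cn^{-1/(2\nu)}\log n$ serves for all such $s$ at once. In both cases $C>0$ is arbitrary.

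With $\Delta=0$, no method improves the rate in (a) or the smoothness requirement in (b).

**Proposition 2.** *Assume (A.1), let $9/4<s\le17/4$, and let $M$ be large enough. Every selector $\tilde h$ satisfies*
$$\liminf_n\ n^{8(s-2)/(4s+1)}\sup_{\mathcal F(s,M)}E(\tilde h/h_0-1)^2>0 .$$
*If $s=17/4$, no selector satisfies (2.3).*

Bounds of this kind are due to Bickel and Ritov (1988) and Hall and Marron (1991). We include a proof for the present classes by the same method.

It remains to ask what other pilots and exponents can do. Define $\rho=\rho(m,\Delta)$ in four cases.

*Case 1: $m>-2$.* Here $\rho=2/(\nu+2)$, which is $4/13$ for $\nu=9/2$ and $2/7$ for $\nu=5$.

*Case 2: $m=-2$.* Here $\rho=4/(\nu+4)$, which is $8/17$ for $\Delta=0$ and $4/9$ for $\Delta=1$.

*Case 3: $-20/\nu<m<-2$.* Here $\rho=1/2$.

*Case 4: $m\le-20/\nu$.* Here $\rho=(20+2\nu|m|)/(20+5\nu|m|)$. This equals $1/2$ at $m=-20/\nu$ and decreases to $2/5$ as $m\to-\infty$.

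**Theorem 3.** *Assume (A.1), fix $m$ and $\Delta$, and let $\gamma_n=Cn^{-q}$.*

*(a) Take $q=(1-\rho)/\nu$, with $L$ normal if $m\ge-2$ and matched to $m$ otherwise. Then for every $C>0$,*
$$\sup_{\mathcal F(5,M)}E(\hat h/h_0-1)^2=O(n^{-2\rho}).$$

*In the remaining parts $f$ is standard normal, $L$ is any pilot satisfying (A.2), and $q\in(0,1/5)$ is arbitrary.*

*(b) There are at most two values of $C$ for which $\hat h/h_0-1=o_P(n^{-\rho})$.*

*(c) Outside Case 3, there are at most two values of $C$ for which $n^{1/2}(\hat h/h_0-1)\to N(0,V(f))$ in distribution.*

*(d) If $\hat h/h_0-1=O_P(n^{-1/2})$ for three values of $C$, then $-20/\nu\le m<-2$ and $\int|x|^aL(x)\,dx=\infty$ for every $a>4/|m|$. In particular $L$ has infinite variance.*

So $n^{-\rho}$ is the best rate available without tuning $C$, and Case 3 is exactly the range of efficiency. The rates $n^{-5/14}$ and $n^{-1/2}$ found by JMP for $\Delta=1$ occur at exceptional values of $C$. Part (d) shows that their moment assumption on $L$ makes such tuning unavoidable.

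## 3. Implementation

For $m=-4$ a matched pilot can be written down. Let
$$\ell(v)=\begin{cases}(1-|v|)^{1/2},&|v|\le1/2,\\ 2^{-5/2}\,(5/2-|v|)_+^2,&|v|>1/2.\end{cases}\tag{3.1}$$
On $(0,\infty)$ this function has a Lipschitz derivative, so $\lambda=\ell^2$ satisfies (2.1) and the analytic conditions in (A.2).

To check positivity, note that $\ell''\ge-2\cdot2^{-3/2}$ on $(0,1/2)$ and $\ell''=2^{-3/2}$ on $(1/2,5/2)$. For $x=2y>0$, two integrations by parts show that the inverse transform satisfies
$$\pi x^2L(x)=\int_0^\infty\ell''(v)(1-\cos vx)\,dv\ \ge\ 2^{-3/2}x^{-1}(2y+3\sin y-\sin5y).$$
The last factor is nonnegative for $y\ge2$. For $y<2$ it is at least $2(y-\sin y)\ge 0$, since $|\sin5y|\le5\sin y$. Hence $L\ge0$, and $\int L=\ell(0)=1$.

By Theorem 2, the choices (3.1), $\Delta=0$ and
$$g=C\,n^{-41/45}(\log n)\,h^{-4}$$
give an efficient selector for every $s>17/4$ and $C>0$. The criterion is an integral over $|t|\le5/(2g)$, and no functional of $f$ has to be estimated beforehand. In practice $C$ should reflect the scale of the data, for example through the fifth power of the interquartile range. This does not change the limit.

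**Corollary.** *Under the conditions of Theorem 2(b), fix $f$ and multiply $\gamma_n$ by a positive statistic $\hat C$ with $\log\hat C=O_P(1)$. Then $\hat h/h_0-1=\Lambda_n(f)+o_P(n^{-1/2})$.*

These results are asymptotic. No simulations have been run, and no claim is made about moderate sample sizes.

## 4. Proofs

We write $a\lesssim b$ if $a/b$ is bounded by a constant independent of $n$ and of $f\in\mathcal F(s,M)$. Order symbols are uniform in the same sense.

Summing (A.3) over dyadic blocks gives, for $T\ge2$ and $j\ge0$,
$$\int_{|t|>T}|t|^j|\varphi|^2\lesssim T^{j-2s}\quad(j<2s),\qquad\int_{|t|\le T}|t|^j|\varphi|^2\lesssim1+T^{j-2s}\log T.\tag{4.1}$$
Consequently $\theta$, $\int|\varphi|$ and $\sup f$ are bounded. Also $\int_{|t|\le T_0}t^4|\varphi|^2\gtrsim1$ for some fixed $T_0$, and so $R(f)\gtrsim1$.

We have $A(u)^{1/2}=-2m_2(K)^{-1}\int_0^1(1-z)\kappa''(zu)\,dz$, and $\kappa$ has four bounded continuous derivatives. With $k=m_4(K)/\{6m_2(K)\}>0$, it follows that as $u\to0$,
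$$A(u)=1-ku^2+o(u^2),\qquad uA'(u)=-2ku^2+o(u^2).\tag{4.2}$$
Using the definition of $A$ for $|u|\ge1$, we also get $|A-1|+|uA'|+|u^2A''|\lesssim\min(1,u^2)$. Hence, by (A.2),
$$|w|+|u\partial_uw|+|v\partial_vw|\lesssim(1+|v|)^{-8},\qquad|w(u,v)-\Psi(v)|\lesssim u^2(1+|v|)^{-8}.\tag{4.3}$$
Moreover $w\to1$, $u\partial_uw\to0$ and $v\partial_vw\to0$ as $(u,v)\to0$.

Differentiation under the integral sign gives $hB'(h)=m_2(K)^2h^4Q(h)$ and $h\hat B'(h)=m_2(K)^2h^4\hat Q(h)$, where
$$Q(h)=\frac1{2\pi}\int t^4w(ht,0)|\varphi|^2dt,\qquad\hat Q(h)=\frac1{2\pi}\int t^4w(ht,gt)S(t)\,dt .$$
Thus
$$\hat Q(h_0)=n^{-2}\sum_{i\ne j}W(X_i-X_j)+\Delta W(0)/n .$$
By (4.3) and an integration by parts,
$$W(0)=\frac{g_0^{-5}}{2\pi}\Big\{\Big(1-\frac{5m}4\Big)\int v^4\lambda(v)\,dv+O(h_0^2/g_0^2)\Big\}.\tag{4.4}$$
Finally, put $Q_n=R(K)/\{m_2(K)^2nh_0^5\}$.

**Lemma 4.1.** *Under (A.1) and (A.3), $\sup_{H_n}\{|Q(h)-\theta|+|hQ'(h)|\}\to0$, $h_0\asymp n^{-1/5}$, and $Q_n=Q(h_0)+O(n^{-3/5})$.*

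**Lemma 4.2.** *Under (A.1)–(A.4) there are events $\Omega_n$, with $P(\Omega_n^c)=O(n^{-j})$ for every $j$, on which*
$$\hat h/h_0-1=\{1+o(1)\}\,\{Q_n-\hat Q(h_0)\}/(5\theta).$$
*The $o(1)$ term is bounded by a nonrandom null sequence. The statement holds simultaneously for all the sequences $z\gamma_n$ with $z$ in a fixed compact subset of $(0,\infty)$.*

**Lemma 4.3.** *Under (A.1)–(A.4), $\operatorname{var}\hat Q(h_0)=\{1+o(1)\}25\theta^2\sigma_n^2$, and the standardized $\hat Q(h_0)$ is uniformly asymptotically $N(0,1)$.*

**Lemma 4.4.** *Under the assumptions of Theorem 2, let $\psi(u,v)$ be either $w(u,0)-w(u,v)$ or $v\partial_vw(u,v)$. For $h\asymp n^{-1/5}$ and $g\asymp\gamma_n$,*
$$\int t^4|\psi(ht,gt)|\,|\varphi|^2dt\lesssim g^{2s-4}+h^2g^\alpha .$$

For the last lemma let $Y$ have density $L*L$, and define
$$\eta(g)=E\min(1,g^2Y^2),\qquad J_j(g)=\int t^je^{-t^2}\{1-\lambda(gt)\}\,dt,$$
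$$b_j(g)=\tfrac14\{jJ_j(g)+mgJ_j'(g)\},\qquad j=4,6.$$
Since $F_j(y)=\int t^je^{-t^2}(1-\cos ty)\,dt\asymp\min(1,y^2)$ and $J_j(g)=EF_j(gY)$, we have
$$J_j(g)\asymp\eta(g),\qquad g^2\lesssim\eta(g)\le1\qquad(0<g\le1).\tag{4.5}$$

**Lemma 4.5.** *Assume (A.1) and (A.2). Let $f$ be standard normal, $\gamma_n=Cn^{-q}$ with $0<q<1/5$, and $(\Delta,m)\ne(1,4/5)$. Suppose that $0<r\le1/2$ and that $\mu_n=o(n^{-r})$ for three values of $C$. Then as $g\downarrow0$, with $N=g^{-1/q}$,*
$$|b_4(g)|+N^{-2/5}|b_6(g)|+\Delta N^{-1}g^{-5}=o\{N^{-r}+N^{-2/5}\eta(g)\}.\tag{4.6}$$

We first derive the theorems from these lemmas.

**Proof of Theorem 1.** We have
$$E\hat Q(h_0)=(1-1/n)\{Q(h_0)-\beta(h_0,g_0)\}+\Delta W(0)/n .$$
By Lemma 4.1,
$$\frac{Q_n-\hat Q(h_0)}{5\theta}=\mu_n-\frac{\hat Q(h_0)-E\hat Q(h_0)}{5\theta}+O(n^{-3/5}).\tag{4.7}$$
Let $-Z_n$ be the standardized $\hat Q(h_0)$, and apply Lemmas 4.2 and 4.3. Both $\hat h/h_0$ and $\hat Q(h_0)$ are always $O(n)$, so $\Omega_n^c$ contributes $o(n^{-1})$ to $E\varepsilon_n^2$. ∎

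**Proof of Theorem 2.** By Lemma 4.4 and (4.4),
$$|\mu_n|\lesssim\gamma_n^{2s-4}+n^{-2/5}\gamma_n^\alpha+\Delta n^{-1}\gamma_n^{-5}.$$
By (4.1), (4.3) and Plancherel's identity,
$$\operatorname{var}\{W*f(X_1)\}\lesssim R(W*f)\lesssim1+g_0^{2s-8}\log(1/g_0).$$
Furthermore,
$$n^{-1}g_0^{2s-8}\log(1/g_0)=g_0^{1/2}\log(1/g_0)\cdot g_0^{2s-4}\cdot n^{-1}g_0^{-9/2}=o(g_0^{4s-8}+n^{-2}g_0^{-9}).$$
Theorem 1 now gives (2.2). In (a), $\gamma_n\lesssim n^{-1/9}$ and $\alpha\ge9/10$, so the last term of (2.2) is $O(n^{-1})$, and the claim follows.

The conditions in (b) imply that $s>4$, $\mu_n=o(n^{-1/2})$, $n^{-2}g_0^{-9}=o(n^{-1})$ and $\sigma_n^2=O(n^{-1})$. The degenerate part of the decomposition (4.9) below is then $o(n^{-1/2})$ in $L_2$. By (4.1) and (4.3),
$$R(W*f-f^{(4)})=\frac1{2\pi}\int t^8\{w(h_0t,g_0t)-1\}^2|\varphi|^2dt\to0 .$$
Since $f$ is bounded and $Ef^{(4)}(X_1)=\theta$, the linear part of (4.9), divided by $-5\theta$, equals $\Lambda_n(f)+o(n^{-1/2})$ in $L_2$. This proves (2.3). ∎

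**Proof of Theorem 3.** (a) The choice of $q$ gives $n^{-1}\gamma_n^{-\nu}\asymp n^{-\rho}$, so $\sigma_n=O(n^{-\rho})$. By (4.4), also $\Delta W(0)/n=O(n^{-\rho})$ unless $(\Delta,m)=(1,4/5)$. For that pair, (4.4) gives
$$W(0)/n=O(n^{-7/5+7q})=o(n^{-4/13})\qquad\text{whenever }q\le2/13.\tag{4.8}$$

It remains to bound $\beta$. For the normal pilot, $1-\lambda(v)\lesssim v^2$ and $|1-\Psi(v)|\lesssim v^2$, and $|1-\Psi(v)|\lesssim v^4$ if $m=-2$. So $\beta=O(g_0^2)$ in Case 1, where $2q=\rho$. In Case 2, $\beta=O(g_0^4+h_0^2g_0^2)=O(g_0^4)$, and $4q=\rho$. In Cases 3 and 4 we have $q\ge1/10$ and $2/5+\alpha q\ge\rho$, so Lemma 4.4 applies and gives $\beta=O(n^{-\rho})$.

(b) and (c). For normal $f$, $n^{-1}\operatorname{var}\{W*f(X_1)\}\cdot4/(25\theta^2)\sim V(f)/n$ with $V(f)>0$. By Theorem 1, every subsequential limit of $(\hat h/h_0-1)/(|\mu_n|+\sigma_n)$ is $N(a,b^2)$ with $|a|+b=1$. Thus the order of $\hat h/h_0-1$ in probability is exactly $|\mu_n|+\sigma_n$. This settles (b) in Case 3.

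Outside Case 3, the property in (b) implies
$$\mu_n=o(n^{-\rho}),\qquad n^{-1}\gamma_n^{-9/2}=o(n^{-\rho}).$$
So does the property in (c). This is clear if $\rho<1/2$. If $\rho=1/2$, the limit law forces $n^{1/2}\mu_n\to0$ and $n\sigma_n^2\to V(f)$, which gives the same two relations.

Suppose these relations hold for three values of $C$. If $(\Delta,m)=(1,4/5)$, the second gives $q<2/13$, and by (4.8) we may replace $\Delta$ by 0. Hence (4.6) holds with $r=\rho$. We derive a contradiction in three steps.

*Step 1.* Suppose $b_j=o(\eta)$ as $g\downarrow0$. By (4.5), $m\ne0$ and $gJ_j'/J_j\to-j/m$. Integration gives
$$\log\eta(g)/\log g\to-j/m .$$
This cannot hold for both $j=4$ and $j=6$. By (4.6), it is therefore impossible that $N^{-\rho}=O(N^{-2/5}\eta)$.

*Step 2.* We claim that $q<(1-\rho)/\nu$. For $\nu=9/2$ this is the second relation above. If $\nu=5$ and the claim fails, then
$$N^{-\rho}\le N^{-1}g^{-5}=o(N^{-\rho}+N^{-2/5}\eta),$$
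contrary to Step 1.

*Step 3.* In Case 1, Step 2 gives $2q<\rho$. So $N^{-\rho}=o(g^2)=o(\eta)$, and $b_4=o(\eta)$. Step 1 and (4.5) force $m\ne0$ and $0\le-4/m\le2$, which contradicts $m>-2$.

In Case 4, $2q<2/5<\rho$, so again $b_4=o(\eta)$, and $\eta=g^{\alpha+o(1)}$. Step 2 gives
$$2/5+\alpha q<2/5+\alpha(1-\rho)/\nu=\rho .$$
Hence $N^{-\rho}=o(N^{-2/5}\eta)$, contrary to Step 1.

In Case 2, $4q<\rho$ and $N^{-2/5}=o(g^2)$, so $b_4=o(g^2J_4)$. The function $G(g)=J_4(g)/g^2$ satisfies $gG'/G=-2b_4/J_4=o(g^2)$. Thus $G(g)=G(0+)+o(g^2)$ with $G(0+)$ finite.

Put $c=\frac12\int t^6e^{-t^2}dt$. Then $F_4(y)\le cy^2$, and $F_4(y)=cy^2-c'y^4+o(y^4)$ with $c'>0$. Fatou's lemma gives $EY^2<\infty$, and dominated convergence gives $G(0+)=cEY^2$. By Fatou's lemma again,
$$\liminf_{g\downarrow0}\frac{G(0+)-G(g)}{g^2}=\liminf_{g\downarrow0}E\,\frac{cg^2Y^2-F_4(gY)}{g^4}\ge c'EY^4>0 .$$
This is a contradiction.

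(d) By (b), $\rho=1/2$, so $-20/\nu\le m<-2$. Apply Lemma 4.5 with $r=2/5$. Since $N^{-2/5}=o(g^2)$, we get $b_4=o(\eta)$, and so $\eta=g^{\alpha+o(1)}$. A finite moment of $L$ of order $a\in(\alpha,2]$ would give $\eta\le g^aE|Y|^a=O(g^a)$, which is impossible. ∎

**Proof of the Corollary.** Write $\hat Q_z$ for $\hat Q(h_0)$ computed with $z\gamma_n$. By Lemma 4.2 it suffices to show, for each $b>1$, that
$$\sup_{1/b\le z\le b}|\hat Q_z-\hat Q_1|=o_P(n^{-1/2}).$$
The supremum is at most $\int_{1/b}^b|\partial_z\hat Q_z|\,dz$. Now $z\partial_z\hat Q_z$ is the statistic $\hat Q_z$ with $w$ replaced by $v\partial_vw$. Its mean is $o(n^{-1/2})$, by Lemma 4.4 and (4.3). The decomposition (4.9) bounds its variance by a multiple of
$$n^{-1}\int t^8\,|(v\partial_vw)(h_0t,zg_0t)|^2|\varphi|^2dt+n^{-2}g_0^{-9}=o(n^{-1}).$$
Both bounds are uniform in $z$, so the integral has expectation $o(n^{-1/2})$. ∎

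**Proof of Lemma 4.1.** For the first claim, split the integrals at a large fixed $T$. On $|t|\le T$ use the limits following (4.3), and on $|t|>T$ use (4.1).

Next,
$$\mathrm{MISE}(h)=\frac{R(K)}{nh}+B(h)-\frac1{2\pi n}\int\kappa(ht)^2|\varphi|^2dt .$$
Since $1-\kappa(u)\asymp\min(1,u^2)$, we have $\min(1,h)^4\lesssim B(h)\lesssim h^4$. Also MISE is at least $B(h)$, and at least $R(K)/(nh)-R(f)/n$. Comparison with $h=n^{-1/5}$ shows that minimizers exist and are of exact order $n^{-1/5}$.

Because $|u\kappa'(u)|\le m_2(K)u^2$, applying $h\,d/dh$ to the last term of MISE gives $O(h^2/n)$. Dividing the equation $h_0\mathrm{MISE}'(h_0)=0$ by $m_2(K)^2h_0^4$ gives the final claim. ∎

**Proof of Lemma 4.2.** Put $g_-=\gamma_n(\log n)^{-|m|-1}$. For large $n$, all the pilot bandwidths in question are at least $g_-$, and they tend to zero uniformly. Let
$$\Gamma=\int t^4(1+g_-|t|)^{-8}|\hat\varphi-\varphi|^2dt,\qquad\Omega_n=\{\Gamma\le n^{-\epsilon}\}.$$
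For bounded summands, $E|\hat\varphi(t)-\varphi(t)|^{2j}\lesssim n^{-j}$ for each $j$. Minkowski's inequality gives $(E\Gamma^j)^{1/j}\lesssim n^{-1}g_-^{-5}\lesssim n^{-4\epsilon}$, and Markov's inequality gives the bound on $P(\Omega_n^c)$.

On $\Omega_n$, by the Cauchy–Schwarz inequality,
$$\int t^4(1+g_-|t|)^{-8}\,\big|S-|\varphi|^2\big|\,dt\lesssim\Gamma+\Gamma^{1/2}+n^{-1}g_-^{-5}\to0 .$$
The function $h\hat Q'(h)$ is obtained from $\hat Q(h)$ by replacing $w$ with $u\partial_uw+mv\partial_vw$. By (4.3) we may therefore replace $S$ by $|\varphi|^2$ in both functions, with error $o(1)$. The splitting used in Lemma 4.1 then shows that $\hat Q(h)\to\theta$ and $h\hat Q'(h)\to0$ uniformly on $H_n$.

It follows that $\log\{h^5\hat Q(h)\}$ has derivative $5+o(1)$ with respect to $\log h$. Since
$$h^2\,\mathrm{SCV}'(h)=m_2(K)^2\{h^5\hat Q(h)-h_0^5Q_n\},$$
the derivative of SCV changes sign exactly once in $H_n$, from negative to positive, at $\hat h$. Hence
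$$\{5+o(1)\}\log(\hat h/h_0)=\log\{Q_n/\hat Q(h_0)\}.$$
Both $Q_n$ and $\hat Q(h_0)$ equal $\theta+o(1)$, and the lemma follows. ∎

**Proof of Lemma 4.3.** Write $g=g_0$. By (4.3), the Fourier transform of $W$ is $O(g^{-4})$, and
$$\sup|W|\lesssim g^{-5},\qquad R(W)\lesssim g^{-9},\qquad\sup|W*f|\lesssim g^{-4}.$$
Let
$$a(x)=W*f(x)-EW(X_1-X_2),\qquad U(x,y)=W(x-y)-a(x)-a(y)-EW(X_1-X_2).$$
Hoeffding's decomposition is
$$\hat Q(h_0)-E\hat Q(h_0)=\sum_{i=1}^nD_i,\qquad D_i=\frac{2(n-1)}{n^2}a(X_i)+\frac2{n^2}\sum_{j<i}U(X_i,X_j).\tag{4.9}$$

By (4.3), $g^5W(g\,\cdot)$ converges in $L_2$ to the function with Fourier transform $v^4\Psi(v)$. The density of $X_1-X_2$ is uniformly bounded and Lipschitz, and equals $R(f)$ at 0. Therefore
$$EU^2=EW(X_1-X_2)^2+O(g^{-8})=g^{-9}\Big\{\frac{R(f)}{2\pi}\int v^8\Psi^2+o(1)\Big\}.$$
The variance of (4.9) is $\tau^2=\{1+o(1)\}(4n^{-1}Ea^2+2n^{-2}EU^2)$, as claimed. In particular,
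$$\tau^4\gtrsim n^{-3}g^{-9}Ea^2+n^{-4}g^{-18}.\tag{4.10}$$

For normality we use the martingale method of Hall (1984). The $D_i$ are martingale differences. Let $\Sigma$ be the sum of their conditional variances. By Heyde and Brown (1970), the Kolmogorov distance between the law of $\sum D_i/\tau$ and $N(0,1)$ is at most an absolute constant times
$$\Big[\tau^{-4}\Big\{\sum ED_i^4+\operatorname{var}\Sigma\Big\}\Big]^{1/5}.$$
We have $\sup|a|\lesssim g^{-4}$, $\sup_xEU(x,X_1)^2\lesssim g^{-9}$ and $EU^4\lesssim g^{-19}$. Hence
$$\sum ED_i^4\lesssim n^{-3}g^{-8}Ea^2+n^{-6}g^{-19}+n^{-5}g^{-18}.$$

Let $\mathcal U$ be the operator on $L_2(f)$ with kernel $U$. It is the compression to mean zero functions of $\psi\mapsto W*(\psi f)$, so its norm is $O(g^{-4})$. The kernel $U_2$ of $\mathcal U^2$ is degenerate and satisfies
$$U_2(x,x)\lesssim g^{-9},\qquad EU_2(X_1,X_2)^2\le\|\mathcal U\|^2EU^2\lesssim g^{-17}.$$
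Up to a nonrandom term,
$$\Sigma=\frac{8(n-1)}{n^4}\sum_j(n-j)\,\mathcal Ua(X_j)+\frac4{n^4}\sum_{j,l}\{n-\max(j,l)\}U_2(X_j,X_l).$$
Treating the terms with $j=l$ and $j\ne l$ separately gives
$$\operatorname{var}\Sigma\lesssim n^{-3}g^{-8}Ea^2+n^{-5}g^{-18}+n^{-4}g^{-17}.$$
By (4.10), both bounds are $o(\tau^4)$. ∎

**Proof of Lemma 4.4.** For $|v|<v_0$, (1.1) and (2.1) give $\Psi(v)=1$, and so
$$w(u,0)-w(u,v)=\tfrac14uA'(u)|v|^\alpha .$$
Thus $|\psi|\lesssim u^2|v|^\alpha$ for $|v|<v_0$, and $|\psi|\lesssim1$ everywhere. By (4.1), the integral is at most a multiple of
$$g^{2s-4}+h^2g^\alpha\{1+g^{2s-6-\alpha}\log(1/g)\}.$$
Since $(h/g)^2\log(1/g)\to0$, the result follows. ∎

**Proof of Lemma 4.5.** Put $\zeta(t)=1-\lambda(gt)$. Then $0\le\zeta(t)\le2(1+t^2)\eta(g)$, and
$$2\pi\beta(h,g)=\int t^4e^{-t^2}\Big[A(ht)\Big\{\zeta(t)+\frac m4t\zeta'(t)\Big\}+\frac14htA'(ht)\zeta(t)\Big]dt .$$
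Integrating by parts, this equals
$$\int\zeta(t)\,t^4e^{-t^2}\Big[A(ht)\Big\{1-\frac m4(5-2t^2)\Big\}+\frac{1-m}4htA'(ht)\Big]dt .$$
By (4.2) and dominated convergence, replacing $A(u)$ by $1-ku^2$ here causes an error $o(h^2)\eta(g)$, uniformly in $g$. Reversing the integration by parts gives
$$2\pi\beta(h,g)=b_4(g)-kh^2b_6(g)+o(h^2)\eta(g).\tag{4.11}$$
The same integration by parts shows that $|b_6|\lesssim\eta$.

Write $h_0(n)$ for the target at sample size $n$. Lemma 4.1 gives $h_0(n)\sim c_0n^{-1/5}$ and $h_0(n+1)/h_0(n)=1+O(n^{-3/5})$. Let $C_1,C_2,C_3$ be the three constants. For each $C_i$, the sequence $g_0$ is asymptotic to $C_ic_0^mn^{-q}$ and has successive ratios $1+O(n^{-3/5})$.

So for every small $g$ there is a sample size $n_i$ at which the pilot bandwidth built from $C_i$ equals $g\{1+O(N^{-3/5})\}$. Moreover $n_i\sim a_iN$, where the numbers $a_i=(C_ic_0^m)^{1/q}$ are distinct. By (4.3), $g\,\partial_g\beta$ is bounded, so replacing that bandwidth by $g$ changes $\beta$ by $O(N^{-3/5})=o(N^{-r})$.

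Insert (4.4) and (4.11) into $\mu_{n_i}=o(N^{-r})$, and put $d=\Delta N^{-1}g^{-5}$. For $i=1,2,3$ we obtain
$$b_4-c_1a_i^{-2/5}N^{-2/5}b_6-c_2a_i^{-1}d=o(N^{-r}+N^{-2/5}\eta+d).$$
Here $c_1=kc_0^2\ne0$, and $c_2\ne0$ if $\Delta=1$, because then $m\ne4/5$. The matrix with rows $(1,a_i^{-2/5},a_i^{-1})$ is nonsingular, since by Rolle's theorem a nontrivial combination of three distinct powers has at most two positive zeros. Inverting it and absorbing the term $o(d)$ gives (4.6). ∎

**Proof of Proposition 1.** Let $\chi$ be smooth and even, equal to 1 on $[-1,1]$ and 0 outside $[-2,2]$. For $0<\delta\le1/4$ define
$$\ell(v)=e^{-|v|^\alpha/2}+\chi(v/\delta)\,G(|v|^\alpha),\qquad G(z)=(1-z)^{1/2}-e^{-z/2}.$$
Then $\lambda=\ell^2$ satisfies (2.1) with $v_0=\delta$, and the analytic conditions in (A.2). We must show that the inverse transform of $\ell$ is nonnegative for small $\delta$.

The first term of $\ell$ is the characteristic function of a symmetric stable law. Its density is continuous and positive, with tails asymptotic to a positive multiple of $|x|^{-1-\alpha}$ (Blumenthal and Getoor 1960). So this density is at least $c(1+|x|)^{-1-\alpha}$ for some $c>0$.

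The second term is $\delta^{2\alpha}\psi_\delta(v/\delta)$, where $\psi_\delta(y)=\delta^{-2\alpha}\chi(y)G(|\delta y|^\alpha)$. The function $G$ is analytic in the unit disc, with $G(0)=G'(0)=0$. Hence $|\psi_\delta^{(j)}(y)|\lesssim|y|^{\alpha-j}$ for $j\le3$ and $0<|y|\le2$, uniformly in $\delta$.

For $|x|\ge1$, split $\psi_\delta(y)$ using the factors $\chi(xy)$ and $1-\chi(xy)$. The first piece has $L_1$ norm $O(|x|^{-1-\alpha})$. After three integrations by parts, the transform of the second piece at $x$ is
$$O\Big(|x|^{-3}\int_{1/|x|}^\infty y^{\alpha-3}dy\Big)=O(|x|^{-1-\alpha}).$$
So the inverse transform of $\psi_\delta$ is $O\{(1+|x|)^{-1-\alpha}\}$. That of the second term of $\ell$ is therefore bounded by a multiple of
$$\delta^{2\alpha+1}(1+\delta|x|)^{-1-\alpha}\le\delta^\alpha(1+|x|)^{-1-\alpha}.$$
For small $\delta$ the stable density dominates. Thus $L$ is positive and integrable, with $\int L=\ell(0)=1$. ∎

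**Proof of Proposition 2.** Let $f_*$ be a smooth, compactly supported density that is constant and positive on $[0,1]$. Let $\psi\ne0$ be smooth and supported in $(0,1)$, with $\int\psi=0$. Put $T=\lceil n^{2/(4s+1)}\rceil$, and for $\xi\in\{-1,1\}^T$ define
$$f_\xi=f_*+\delta_\xi,\qquad\delta_\xi(x)=T^{-s}\sum_{j=1}^T\xi_j\psi(Tx-j+1).$$
Then $R(\delta_\xi^{(j)})=T^{2j-2s}R(\psi^{(j)})$. The cases $j=0$ and $j=5$ show that $f_*$ and all the $f_\xi$ lie in $\mathcal F(s,M)$, for a large fixed $M$ and all large $n$.

Let $P_*$ be the law of the sample under $f_*$, and let $\bar P$ be the average of its laws under the $f_\xi$. With $\xi,\xi'$ independent and uniform,
$$E_*\Big(\frac{d\bar P}{dP_*}\Big)^2=E\Big(1+\int\frac{\delta_\xi\delta_{\xi'}}{f_*}\Big)^n\le\exp(cn^2T^{-4s-1})=O(1).$$
Hence events whose $P_*$ probability tends to zero also have $\bar P$ probability tending to zero.

Since $f_*''=0$ on $[0,1]$ and $|w(u,0)-1|\lesssim u^2$, for $h\asymp n^{-1/5}$ we have
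$$Q_{f_\xi}(h)-Q_{f_*}(h)=T^{4-2s}R(\psi'')+O\{h^2(T^{6-2s}+T^{-s})\}.$$
The remainder is $o(T^{4-2s})$, because $hT\to0$. Also $n^{-3/5}=o(T^{4-2s})$. Lemma 4.1 then gives, uniformly in $\xi$,
$$h_0(f_\xi)/h_0(f_*)-1=-\{2+o(1)\}d_n,\qquad d_n=\frac{T^{4-2s}R(\psi'')}{10R(f_*'')}\asymp n^{-4(s-2)/(4s+1)}.$$
Suppose the maximum mean squared error of $\tilde h$ were $o(d_n^2)$ along a subsequence. The event $\{|\tilde h/h_0(f_*)-1|>d_n\}$ would then have probability tending to 0 under $P_*$ and to 1 under $\bar P$. This is impossible.

If $s=17/4$, then $d_n\asymp n^{-1/2}$, $\sup|\delta_\xi^{(4)}|\to0$ and $\int f_*^{(4)}\delta_\xi=0$. So under $f_\xi$, the difference $\Lambda_n(f_\xi)-\Lambda_n(f_*)$ has mean zero and variance $o(n^{-1})$. If $\tilde h$ satisfied (2.3), the event
$$\{|\tilde h/h_0(f_*)-1-\Lambda_n(f_*)|>d_n\}$$
would give the same contradiction. ∎
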